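# Deflated Sketched Bregman Projection Methods for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sketched Bregman projection (SBP) method converges linearly under an error bound, and its iteration count is inversely proportional to the constant in that bound. One flat direction of the dual problem can therefore make it arbitrarily slow. We append at most $2d$ columns to the sampled sketch and learn them by running SBP on shifted right-hand sides. The resulting method keeps the known rate. It also converges linearly whenever the dual function grows quadratically away from some unknown $d$-dimensional affine subspace, even if calmness, linear regularity and the error bound all fail. When the error bound holds and the multiplier is unique, its constant enters the iteration count only through a logarithm. These results cover non-adaptive and adaptive sampling rules. Two examples show that neither a better sampling rule nor the recycling of earlier iterates and residuals can give the same guarantee.

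## 1 Introduction

The randomized Kaczmarz method [2] solves a consistent system $Ax=b$, with $A\in\mathbb R^{m\times n}$, by projecting onto one equation at a time. The sketch-and-project method [3] replaces the equation by a sketch of the system. The sparse Kaczmarz method [4] replaces the Euclidean distance by the Bregman distance of a $\mu$-strongly convex function $f$. Yuan, Zhang, Wang and Zhang [1] combined the two in the SBP method
$$x^{k+1}=\arg\min_x D_f^{x_*^k}(x^k,x)\quad\text{subject to}\quad S_{i_k}^\top Ax=S_{i_k}^\top b,\tag{1.1}$$
whose target is $\bar x=\arg\min\{f(x):Ax=b\}$.

Write $D_k=D_f^{x_*^k}(x^k,\bar x)$. The main theorems of [1] assume calmness and linear regularity, which yield an error bound $\gamma D_k\le\|Ax^k-b\|^2$. They conclude that
$$\mathbb E[D_k]\le\Big(1-\frac{\mu\gamma\omega}{2}\Big)^kD_0,\qquad \omega=\frac{\sigma^2}{\|A\|^2},\tag{1.2}$$
where $\sigma^2$ is a spectral constant of the sampling rule.

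Later linear rates for nonsmooth $f$ rest on the same error bound. This includes acceleration with restarts [5], momentum [6, 7] and the recent framework [8]. Their iteration bounds grow polynomially in $1/\gamma$, and they give no linear rate when the error bound fails. A parallel theory for Legendre functions is developed in [9].

For quadratic problems, a few small eigenvalues are known to be harmless. Conjugate gradients pay only logarithmically for them [10]. They can also be removed by adding suitable directions, as in deflation [11], spectral coordinate descent [12] and the kernel-augmented Kaczmarz method [13]. Subspace correction extends this idea to convex problems whose near-kernel is known [14]. The ravine method of [15] needs no such knowledge, but it is local and assumes high smoothness and fourth-order growth. Cutting-plane methods [16] need no growth condition, at the price of order $m\log(1/\varepsilon)$ full residuals and order $m^2$ memory.

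We prove a global result of this type for an arbitrary strongly convex $f$ and unknown flat directions. Let $\gamma_d$ be the quadratic growth constant of the dual function after its $d$ worst directions are discarded (Definition 4.1). Our deflated SBP method always satisfies (1.2). With its parameter $\kappa$ of order $1/\gamma_d$, it reaches $\mathbb E[D_k]\le\varepsilon$ within the following numbers of iterations.

| Hypothesis | Bound from [1] | Theorem 4.1 |
|---|---|---|
| $\gamma_d>0$ only | none | $O\big(\frac{d\log m}{\mu\omega\gamma_d}\log\frac1\varepsilon\big)$ |
| error bound, unique multiplier | $O\big(\frac1{\mu\omega\gamma}\log\frac1\varepsilon\big)$ | $O\big(\frac{\log m}{\mu\omega\gamma_d}\big(d\log\frac{6\gamma_d}{\gamma}+\log\frac1\varepsilon\big)\big)$ |

In the second row $\gamma_d\ge\gamma/2$, and the ratio $\gamma_d/\gamma$ can be arbitrarily large. Nothing beyond convexity is assumed along the discarded directions. Each iteration makes at most two Bregman projections, with at most $2d$ extra sketch columns.

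Several ingredients are borrowed. Finding a near-kernel by relaxation comes from adaptive multigrid [17]. Our shifts aggregate gradients as in bundle methods [18] and start at random as in the power method [19]. The memory update is a multiplicative variant of Frequent Directions [20]. Determinant potentials are standard in rescaling algorithms [21].

Section 2 fixes the notation, Section 3 presents the method, and Section 4 proves its convergence. Section 5 gives applications, Section 6 gives the two lower bounds, and Section 7 concludes.

## 2 Preliminaries

Throughout, $f:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex, $b\in\mathcal R(A)$, and $m'=\operatorname{rank}A$. Multipliers, residuals and orthogonal complements are taken in $\mathcal R(A)$. The projector $\Pi=AA^\dagger$ is the identity when $A$ has independent rows. The $j$-th largest singular value is denoted by $\sigma_j(\cdot)$.

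### 2.1 Bregman distance and projection

For $x_*\in\partial f(x)$, the Bregman distance is $D_f^{x_*}(x,x')=f(x')-f(x)-\langle x_*,x'-x\rangle$. A multiplier $y$ determines the pair $x_*=A^\top y$ and $x=\nabla f^*(x_*)$. Fenchel's equality gives
$$\Psi(y):=f^*(A^\top y)-\langle b,y\rangle+f(\bar x)=D_f^{x_*}(x,\bar x),\qquad r(y):=\nabla\Psi(y)=Ax-b.$$
The gradient of $f^*$ is $1/\mu$-Lipschitz, and $f^*$ is superlinear because $f$ is finite. Hence $\Psi$ is convex and has compact level sets in $\mathcal R(A)$. We fix an optimal multiplier $\bar y$, so that $\Psi(\bar y)=0$.

**Lemma 2.1** ([4], Theorem 3.10 of the arXiv version). *If $\partial f$ is calm at $\bar x$ and $\{\partial f(\bar x),\mathcal R(A^\top)\}$ is linearly regular, then on each level set of $\Psi$ there is $\gamma>0$ with*
$$\gamma\Psi(y)\le\|r(y)\|^2.\tag{2.1}$$

We use this lemma only for comparison with [1].

### 2.2 Sketching

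For a sketching matrix $S$ and a residual $s\in\mathcal R(A)$, the sketched loss is
$$g_S(s)=s^\top S(S^\top AA^\top S)^\dagger S^\top s.$$
For a shift $h\in\mathcal R(A)$, put $\Psi_h(y)=\Psi(y)-\langle h,y\rangle$. Given a subspace $V\subset\mathcal R(A)$, an *$h$-step* from $y$ selects a sketch $S$ and computes any
$$y^+\in\arg\min\{\Psi_h(y'):\ y'\in y+\Pi\mathcal R(S)+V\}.\tag{2.2}$$
This is the dual form of (1.1) for the system $Ax=b+h$, with a basis of $V$ appended to $S$.

**Lemma 2.2.** *Let $s=r(y)-h$. Then $r(y^+)-h\in V^\perp$ and*
$$\Psi_h(y^+)\le\Psi_h(y)-\frac\mu2 g_S(s).$$

*Proof.* The first claim is the optimality condition of (2.2). For the second, smoothness of $f^*$ gives
$$\Psi_h(y+\Pi St)\le\Psi_h(y)+\langle S^\top s,t\rangle+\frac1{2\mu}\|A^\top St\|^2.$$
Take $t=-\mu(S^\top AA^\top S)^\dagger S^\top s$. ∎

## 3 The proposed method

### 3.1 The deflated SBP method

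The memory is a symmetric operator $G\succeq I$ on $\mathcal R(A)$ with $\operatorname{rank}(G-I)\le2d$. We write $V=\mathcal R(G-I)$ and let $Q$ be the orthogonal projector onto $V^\perp$. Since $G=I$ on $V^\perp$,
$$\|v\|_{G^{-1}}:=\langle v,G^{-1}v\rangle^{1/2}\ge\|Qv\|.\tag{3.1}$$

> **Algorithm 1: Update$(G,v)$**
>
> 1. Set $w=v/\|v\|_{G^{-1}}$ and $G\leftarrow G+ww^\top$.
> 2. If $G$ now has $2d+1$ eigenvalues larger than $1$, divide these eigenvalues by the smallest of them.

New directions are found by probes. A probe starts at a base point $\hat y$ and uses a tolerance $\eta$.

> **Algorithm 2: Probe$(h)$**
>
> Set $z=\hat y$ and repeat:
> 1. Apply one $h$-step to $z$.
> 2. If $\|Q(z-\hat y)\|>\kappa\eta$, stop. The probe *escapes* at $z$.
> 3. If $\|r(z)-h\|\le\eta$, stop and *return* $4(h-r(z))$.

The method proceeds in phases, and it maintains a guess $\delta$ of the current error.

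> **Algorithm 3: Deflated SBP method**
>
> **Input:** $y^0\in\mathcal R(A)$, an integer $1\le d<m'/2$, a number $\kappa>0$, and $\bar D>0$ with $\bar D\ge\Psi(y^0)$.
>
> Set $y=y^0$, $G=I$, $\delta=\delta_0=\bar D/4$ and $L=13+\lceil\log_2(d\sqrt m)\rceil$. Repeat the following phase.
> 1. Set $\eta=\sqrt{\delta/\kappa}$, and obtain $V$ and $Q$ from $G$.
> 2. Apply $0$-steps to $y$, at least one, until $\|r(y)\|\le\eta$ or $\Psi(y)$ has dropped by more than $20\delta$ in this phase. If $\|r(y)\|>\eta$, set $\delta\leftarrow\min\{4\delta,\delta_0\}$ and end the phase.
> 3. Set $\hat y=y$, and draw $\xi$ uniformly from the unit sphere of $V^\perp$.
> 4. For each of the two signs, set $h=-2r(\hat y)\pm2\eta\xi$ and perform $h\leftarrow\text{Probe}(h)$ $L$ times. With every step of a probe, also apply one $0$-step to $y$. If a probe escapes at $z$, call Update$(G,z-\hat y)$, set $\delta\leftarrow\min\{4\delta,\delta_0\}$ and end the phase.
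> 5. If no probe escaped, set $\delta\leftarrow\delta/4$.

An *iteration* is one $0$-step on $y$, together with the accompanying probe step if there is one. Let $y^k$ be the value of $y$ after $k$ iterations, and let $D_k=\Psi(y^k)$. Then $x^k=\nabla f^*(A^\top y^k)$ is an SBP sequence for $Ax=b$, and $D_k$ is nonincreasing.

Only differences of values of $\Psi$ are used, so $f(\bar x)$ need not be known. The memory takes $O(d(m+n))$ numbers.

### 3.2 The sampling rule

We allow any rule for which there are constants $\omega,\Lambda>0$ with
$$\mathbb E\big[\min\{g_S(s),\Lambda\|s\|^2\}\ \big|\ \text{past}\big]\ge\omega\|s\|^2\tag{3.2}$$
at every step. Here $s$ is the residual of the system to which the step is applied. Note that $\omega\le\Lambda$.

**Lemma 3.1.** *If $\mathbb E[g_S(s)\mid\text{past}]\ge\sigma^2\|A^\dagger s\|^2$, then (3.2) holds with $\omega=\sigma^2/\|A\|^2$ and $\Lambda=1/\|A\|^2$.*

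*Proof.* Let $s\ne0$. The loss $g_S(s)$ is the squared norm of the projection of $A^\dagger s$ onto $\mathcal R(A^\top S)$. So both $g_S(s)$ and $\Lambda\|s\|^2$ are at most $\|A^\dagger s\|^2$. Their minimum is therefore at least $g_S(s)\Lambda\|s\|^2/\|A^\dagger s\|^2$. Take expectations. ∎

The non-adaptive and adaptive rules of [1] satisfy this hypothesis with their spectral constants, where the defining minima are taken over $\mathcal R(A^\top)$. Two further cases will be useful.

- Suppose the rows of $A$ have unit norm and the sketches are coordinate vectors. Then $g_{e_i}(s)=s_i^2$, and uniform sampling gives $\omega=1/m$ and $\Lambda=1$. The same constants are valid for the max-distance and proportional rules, and for the capped and sampling Kaczmarz–Motzkin rules with uniform reference distributions.
- The residual sketch $S=s$ gives $\omega=\Lambda=1/\|A\|^2$.

## 4 Convergence analysis

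### 4.1 Deflated growth constants

Let $\mathcal L=\{y\in\mathcal R(A):\Psi(y)\le2\bar D\}$, and let $R$ be its diameter.

**Definition 4.1.** For $0\le j<m'$, let $\gamma_j$ be the largest number for which some $j$-dimensional subspace $U\subset\mathcal R(A)$ satisfies
$$\Psi(y)\ge\frac{\gamma_j}2\operatorname{dist}^2(y-\bar y,U)\qquad\text{for all }y\in\mathcal L.\tag{4.1}$$

The maximum exists by compactness of the Grassmannian. If $\Psi$ is quadratic, then $\gamma_j$ is the $(j+1)$-th smallest eigenvalue of its Hessian.

**Lemma 4.1.** *We have $\gamma_0\le\gamma_1\le\dots\le\gamma_{m'-1}\le\|A\|^2/\mu$. If (2.1) holds on $\mathcal L$ and the set of optimal multipliers has dimension $j<m'$, then $\gamma_j\ge\gamma/2$.*

*Proof.* Monotonicity is clear. The upper bound follows from $\Psi(y)\le\frac{\|A\|^2}{2\mu}\|y-\bar y\|^2$, applied with $y-\bar y$ small and orthogonal to $U$.

Under (2.1), the gradient flow from $y\in\mathcal L$ satisfies $\frac d{dt}\sqrt\Psi\le-\frac{\sqrt\gamma}2\|\dot y\|$. It therefore converges to an optimal multiplier, and its length is at most $2\sqrt{\Psi(y)/\gamma}$. Take for $U$ the direction space of the set of optimal multipliers. ∎

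### 4.2 Convergence of the deflated SBP method

**Theorem 4.1.** *Run Algorithm 3 with a sampling rule satisfying (3.2). The following hold for all $k\ge0$.*

*(a) If (2.1) holds on $\{\Psi\le D_0\}$, then*
$$\mathbb E[D_k]\le\Big(1-\frac{\mu\gamma\omega}2\Big)^kD_0.$$

*(b) If $\gamma_d>0$ and $\kappa\ge\max\{1000/\gamma_d,\ \mu\Lambda\}$, then*
$$\mathbb E[D_k]\le(6\bar D+\gamma_dR^2)\exp\Big(-\frac{\mu\omega k}{750\,\kappa\,d\,L}\Big).$$

*(c) If in addition $\gamma_0>0$, then*
$$\mathbb E[D_k]\le2\bar D\Big(\frac{3\gamma_d}{\gamma_0}\Big)^d\exp\Big(-\frac{\m u\omega k}{750\,\kappa\,L}\Big).$$

Part (a) is the bound (1.2) of [1]. Parts (b) and (c) are new. For the rules in Lemma 3.1, the condition $\kappa\ge\mu\Lambda$ follows from $\kappa\ge1000/\gamma_d$ and Lemma 4.1. The numerical constants have not been optimized.

We prepare the proof with five lemmas. A phase is called *down* if it ends in line 5, and *up* otherwise. A *miss* is a down phase with $\Psi(\hat y)>5\delta$. The first lemma shows that a guess $\delta$ which is too small is almost always detected.

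**Lemma 4.2.** *Conditionally on all earlier phases, a phase is a miss with probability at most $1/(4096d)$.*

*Proof.* Condition on everything before $\xi$ is drawn, and suppose $\Psi(\hat y)>5\delta$. Line 2 makes at least one step, so $r(\hat y)\in V^\perp$ by Lemma 2.2. Also $\|r(\hat y)\|\le\eta$. By the same lemma and induction, every shift in the phase satisfies
$$h\in V^\perp,\qquad\|h\|\le4\eta.\tag{4.2}$$
These facts hold whether or not $\Psi(\hat y)>5\delta$.

Put $u=Q(\bar y-\hat y)$. Convexity gives $\langle-r(\hat y),u\rangle\ge\Psi(\hat y)$, so $u\ne0$. For one of the two signs, the initial shift $h_0$ satisfies
$$\langle h_0,u\rangle\ge10\delta+2\eta|\langle\xi,u\rangle|.$$

Suppose Probe$(h)$ stops at $z$ and returns $h'$. Then $r(z)\in V^\perp$, $\|r(z)\|\le5\eta$ and $\|Q(z-\hat y)\|\le\kappa\eta$. Convexity gives $\langle r(z),\bar y-z\rangle\le0$, and hence
$$\langle r(z),u\rangle\le\langle r(z),z-\hat y\rangle\le5\kappa\eta^2=5\delta.$$
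Thus $\langle h',u\rangle\ge4\langle h,u\rangle-20\delta$. This is at least $2\langle h,u\rangle$ whenever $\langle h,u\rangle\ge10\delta$.

If no probe escapes, the shift $h_L$ obtained after $L$ returns therefore satisfies
$$4\eta\|u\|\ge\langle h_L,u\rangle\ge2^{L+1}\eta|\langle\xi,u\rangle|.$$
A uniform unit vector in dimension at most $m$ satisfies $\mathbb P(|\langle\xi,u\rangle|\le t\|u\|)\le t\sqrt m$. The probability of a miss is thus at most $2^{1-L}\sqrt m\le1/(4096d)$. ∎

From now on, assume the hypotheses of (b), and let $U$ be the subspace in (4.1) for $j=d$. An up phase is called *good* if it starts with $\Psi(y)\le20\delta$. In a good phase $\Psi$ cannot drop by more than $20\delta$, so the phase ends with an escape.

**Lemma 4.3.** *The vector $w$ inserted in a good phase satisfies*
$$\operatorname{dist}^2(w,U)\le0.176,\qquad\|w\|^2\le\frac{R^2}{\kappa\delta}.$$
*If $\gamma_0>0$, then also $\|w\|^2\le176/(\gamma_0\kappa)$.*

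*Proof.* Let the probe with shift $h$ escape at $z$. Choose $z'$ on the segment $[\hat y,z]$ with $\|Q(z'-\hat y)\|=\kappa\eta$. The probe does not increase the convex function $\Psi_h$, so $\Psi_h(z')\le\Psi_h(\hat y)$. By (4.2),
$$\Psi(z')\le\Psi(\hat y)+4\delta\le\min\{24\delta,2\bar D\}.$$
Hence $\hat y,z'\in\mathcal L$, and (4.1) gives
$$\operatorname{dist}^2(z'-\hat y,U)\le\frac2{\gamma_d}\big(\sqrt{20\delta}+\sqrt{24\delta}\big)^2\le\frac{176\delta}{\gamma_d}.$$
Likewise $\|z'-\hat y\|^2\le176\delta/\gamma_0$ if $\gamma_0>0$, and always $\|z'-\hat y\|\le R$.

Finally, $w=(z'-\hat y)/\|z'-\hat y\|_{G^{-1}}$. By (3.1), the square of the denominator is at least $\kappa^2\eta^2=\kappa\delta$. All three bounds follow. ∎

Next we show that only a limited number of such vectors can be inserted. Each of the other insertions does bounded harm.

**Lemma 4.4.** *Suppose Algorithm 1 is called $N_1+N_2$ times, starting from $G=I$. Suppose that $N_1$ of the inserted vectors satisfy $\operatorname{dist}^2(w,U)\le0.176$ and $\|w\|^2\le W$. Then*
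$$N_1\le8N_2+4d\log_2(1+6W).$$

*Proof.* Let $G_U$ and $G_\perp$ be the compressions of $G$ to $U$ and $U^\perp$. Define
$$\Gamma(G)=\log_2\det G-2\log_2\det G_\perp,$$
so that $\Gamma(I)=0$.

*Line 1 of Algorithm 1.* Since $\|w\|_{G^{-1}}=1$, the determinant of $G$ doubles. The determinant of $G_\perp$ is multiplied by
$$1+\max_{v\in U^\perp}\{2\langle w,v\rangle-\langle v,Gv\rangle\}\le1+\min\{1,\operatorname{dist}^2(w,U)\}.$$
The first bound in the minimum comes from dropping the constraint, and the second from $G\succeq I$. As $1.176^2<\sqrt2$, each of the $N_1$ insertions raises $\Gamma$ by at least $1/2$. Each other insertion lowers it by at most $1$.

*Line 2 of Algorithm 1.* Let $\theta>1$ be the divisor and $G'$ the result. Then $I\preceq G'\preceq G$ and $\det G'=\theta^{-(2d+1)}\det G$. The subspace $\mathcal R(G-I)\cap U^\perp$ has dimension at least $d+1$. On it, the quadratic form of $G'$ is $1/\theta$ times that of $G$.

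By the Courant–Fischer theorem, all eigenvalues of $G_\perp^{-1}G'_\perp$ are at most $1$, and at least $d+1$ of them are at most $1/\theta$. So $\det G'_\perp\le\theta^{-(d+1)}\det G_\perp$, and $\Gamma$ does not decrease.

The final $G$ therefore satisfies $\Gamma(G)\ge N_1/2-N_2$.

*Upper bound on $\Gamma$.* Fischer's inequality $\det G\le\det G_U\det G_\perp$ and $\det G_\perp\ge1$ give $\Gamma(G)\le\log_2\det G_U$. Moreover $G\preceq I+\sum ww^\top$, where the sum is over all inserted vectors.

Add the $N_1$ distinguished terms first. By the arithmetic–geometric mean inequality, the compression to $U$ then has determinant at most $(1+N_1W/d)^d$. Add the remaining terms in chronological order. Each $ww^\top$ is dominated by the memory at the time of its insertion, and hence by the current partial sum. So each of them at most doubles the determinant of the compression. This gives
$$\frac{N_1}2-N_2\le N_2+d\log_2\Big(1+\frac{N_1W}d\Big).$$
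Now use $1+N_1W/d\le(1+\frac{N_1}{6d})(1+6W)$ and $d\log_2(1+\frac{N_1}{6d})\le N_1/4$. ∎

The last two lemmas convert phases into iterations. Let $J=J(k)$ be the number of phases completed after $k$ iterations. Let $M_j$ be the number of misses among the first $j$ phases.

**Lemma 4.5.** *There are adapted random variables $\zeta_t\in[0,1]$ such that*
$$\mathbb E[\zeta_t\mid\text{past}]\ge\frac{\mu\omega}\kappa,\qquad\sum_{t=1}^k\zeta_t\le28L(J+1).$$

*Proof.* In iteration $t$, consider the probe step if there is one, and the step on $y$ otherwise. Let $s$ be the residual before this step, and let $S$ be its sketch. Put
$$\zeta_t=1\quad\text{if }\|s\|\le\eta,\qquad\zeta_t=\min\Big\{1,\frac{\mu g_S(s)}{\kappa\|s\|^2}\Big\}\quad\text{otherwise}.$$
The bound on the conditional mean follows from (3.2) and $\kappa\ge\mu\Lambda$. If $\|s\|>\eta$, Lemma 2.2 shows that the step lowers its objective by at least $\delta\zeta_t/2$.

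Call line 2 of Algorithm 3, or a single probe, a *run*. Every step of a run except the first has $\|s\|>\eta$.

Before the last step of line 2, the total drop is at most $20\delta$. So this run contributes at most $40+2$ to the sum. Before the last step of a probe, convexity and (4.2) give
$$\Psi_h(\hat y)-\Psi_h(z)\le\|r(\hat y)-h\|\,\|Q(z-\hat y)\|\le5\delta.$$
So a probe contributes at most $10+2$. A phase, whether finished or not, contributes at most $42+24L\le28L$. ∎

Since $\sum_t\zeta_t=\infty$ almost surely, every phase ends almost surely.

**Lemma 4.6.** *For $1\le a\le d$,*
$$\mathbb E\big[2^{-J/(9a)}16^{M_J}\big]\le1.1\exp\Big(-\frac{\mu\omega k}{750\,\kappa\,a\,L}\Big).$$

*Proof.* Let $\alpha=\ln2/(9a)$ and $Z_j=e^{-\alpha j}256^{M_j}$. Since $255/(4096d)\le\alpha$, Lemma 4.2 shows that $Z_j$ is a supermartingale for the filtration generated by the phases. The index $J+1$ is that of the first phase ending after iteration $k$, so it is a bounded stopping time. Hence
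$$\mathbb E[Z_J]\le e^\alpha\,\mathbb E[Z_{J+1}]\le e^\alpha.$$

Put $c=\alpha/(28L)$, so that $c<0.01$. For $\zeta\in[0,1]$ we have $e^{-c\zeta}\le1-0.99c\zeta$. Lemma 4.5 gives
$$\mathbb E[e^{-\alpha J}]\le e^\alpha\,\mathbb E\big[e^{-c\sum_{t\le k}\zeta_t}\big]\le e^\alpha e^{-0.99c\mu\omega k/\kappa}.$$
The random variable in the lemma is $(Z_Je^{-\alpha J})^{1/2}$. Apply the Cauchy–Schwarz inequality, and use $e^\alpha\le1.1$ and $0.495\ln2/252\ge1/750$. ∎

**Proof of Theorem 4.1.** Every iteration applies a $0$-step to $y$. By Lemma 2.2 and (3.2),
$$\mathbb E[D_{k+1}\mid\text{past}]\le D_k-\frac{\mu\omega}2\|r(y^k)\|^2.$$
Together with (2.1), this proves (a).

For (b) and (c), write $M=M_J$. Let $\delta_j$ and $\Delta_j$ be the values of $\delta$ and $\Psi(y)$ after $j$ phases. Let $t_j$ be the least nonnegative integer with $\Delta_j\le20\cdot4^{t_j}\delta_j$. Since $\Delta_j\le4\delta_0$, we have $t_0=0$, and $t_j\ge1$ implies $\delta_j\le\delta_0/4$. The next phase acts on $t_j$ as follows.

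- A down phase that is not a miss gives $t_{j+1}=0$.
- A miss gives $t_{j+1}\le t_j+1$.
- An up phase gives $t_{j+1}\le\max\{t_j-1,0\}$, and it is good exactly when $t_j=0$.

Thus $t_j\le M$ for $j\le J$, and at most $M$ of the completed up phases are not good. Put $\delta_*=\min_{j\le J}\delta_j$. By monotonicity of $D_k$,
$$D_k\le20\cdot4^M\delta_*.\tag{4.3}$$

Let $N$ be the number of completed up phases, and let $W$ bound $\|w\|^2$ in the good ones. Lemma 4.4 gives $N\le9M+4d\log_2(1+6W)$. Also $\delta_*\le\delta_J\le4^{2N-J}\delta_0$. Therefore
$$J\le18M+8d\log_2(1+6W)+\log_4(\delta_0/\delta_*).\tag{4.4}$$

For (b), Lemma 4.3 allows $W=R^2/(\kappa\delta_*)$. Put $\Xi=\delta_0+6R^2/\kappa$. Both $1+6W$ and $\delta_0/\delta_*$ are at most $\Xi/\delta_*$, so $J\le18M+9d\log_2(\Xi/\delta_*)$. With (4.3), this yields
$$D_k\le20\,\Xi\,2^{-J/(9d)}16^M.$$
Apply Lemma 4.6 with $a=d$, and note that $22\,\Xi\le6\bar D+\gamma_dR^2$.

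For (c), Lemma 4.3 allows $W=176/(\gamma_0\kappa)$. Then $1+6W\le K:=3\gamma_d/\gamma_0$, and (4.3) and (4.4) give
$$D_k/\bar D\le5\,K^{16d}\,4^{19M-J}.$$
Since $D_k/\bar D\le1$, we may replace the right side by its $18$th root. Hence
$$D_k\le1.1\,\bar D\,K^d\,2^{-J/9}16^M.$$
Apply Lemma 4.6 with $a=1$. ∎

### 4.3 Choice of the parameters

The method needs neither $U$ nor $R$. Any upper bound on $D_0$ can serve as $\bar D$.

If $\gamma_d$ is unknown, one can run copies with $\kappa=2^j$ for $j\ge1$, and give copy $j$ a share of the iterations proportional to $j^{-2}$. The output is the iterate with the smallest dual objective. This costs an extra factor $O(j^2)$, where $2^j$ is the first admissible value of $\kappa$.

## 5 Applications

The constant $\gamma_d$ can be bounded using only the smoothness of $f$ at the single point $\bar x$ along a subspace.

**Lemma 5.1.** *Let $\bar x_*=A^\top\bar y$, and let $P_T$ be the orthogonal projector onto a subspace $T\subset\mathbb R^n$. Suppose that*
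$$f(\bar x+v)\le f(\bar x)+\langle\bar x_*,v\rangle+\frac\beta2\|v\|^2\qquad\text{for all }v\in T.\tag{5.1}$$
*Then $\gamma_d\ge\sigma_{m'-d}^2(AP_T)/\beta$.*

*Proof.* For $v\in T$, the definition of $f^*$ gives
$$\Psi(y)\ge\langle A^\top y,v\rangle-f(\bar x+v)+f(\bar x)\ge\langle A^\top(y-\bar y),v\rangle-\frac\beta2\|v\|^2.$$
Maximizing over $v$ yields $\Psi(y)\ge\|P_TA^\top(y-\bar y)\|^2/(2\beta)$. If the singular value in the lemma is positive, take for $U$ the orthogonal complement of the leading $m'-d$ left singular vectors of $AP_T$. ∎

In the rest of this section, $A$ has independent unit rows, and we use any of the single-row rules of Section 3.2. Assume $\sigma_{m-d}(AP_T)>0$ and take $\kappa=1000\beta/\sigma_{m-d}^2(AP_T)$. This choice is admissible, because $\beta\ge\mu$ and $\sigma_{m-d}^2(A)\le m/(m-d)\le2$. Theorem 4.1(b) gives $\mathbb E[D_k]\le\varepsilon$ after
$$O\Big(\frac\beta\mu\cdot\frac{m\,d\log m}{\sigma_{m-d}^2(AP_T)}\,\log\frac{6\bar D+\gamma_dR^2}\varepsilon\Big)\tag{5.2}$$
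iterations.

### 5.1 An arbitrary low-dimensional penalty

Let $f(x)=\frac12\|x\|^2+\phi(Bx)$, where $B\in\mathbb R^{d\times n}$ and $\phi$ is any finite convex function. Then (5.1) holds with $T=\operatorname{Null}(B)$ and $\beta=1$. Weyl's inequality gives $\sigma_{m-d}(AP_T)\ge\sigma_m(A)$.

So the method converges linearly for every $b$, at a rate independent of $\phi$ and $b$. This includes $\phi(t)=|t|^{3/2}$ with $B\ne0$ and $B\bar x=0$, where calmness fails.

### 5.2 Randomized sparse Kaczmarz method

Let $f(x)=\frac12\|x\|^2+\lambda\|x\|_1$. For $\theta>0$, let $A_\theta$ consist of the columns $j$ of $A$ with $|\bar x_j|\ge\theta$. For $a\ne0$,
$$|a+t|\le|a|+t\operatorname{sign}(a)+\frac{t^2}{2|a|}.$$
Hence (5.1) holds on these coordinates with $\beta=1+\lambda/\theta$, and
$$\gamma_d\ge\max_{\theta>0}\ \sigma_{m-d}^2(A_\theta)\,\frac\theta{\theta+\lambda}.$$

The explicit constant used in [4, 5] is
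$$\gamma=\tilde\sigma_{\min}^2(A)\,\frac{|\bar x|_{\min}}{|\bar x|_{\min}+2\lambda}.$$
Here $\tilde\sigma_{\min}(A)$ is the smallest positive singular value over all column submatrices, and $|\bar x|_{\min}$ is the smallest nonzero magnitude in $\bar x$. Our bound involves one submatrix. It ignores the $d$ smallest singular values of that submatrix and all entries of $\bar x$ below $\theta$.

### 5.3 Nuclear norm regularization

Let $f(X)=\frac12\|X\|_F^2+\lambda\|X\|_*$. For nuclear norm problems, error bounds are usually obtained under strict complementarity and can fail without it [22]. Lemma 5.1 needs no such condition.

Let $\bar X=P_1\Sigma P_2^\top\ne0$ be a compact singular value decomposition, with smallest singular value $\theta$. Let $T$ consist of the matrices $E=E_1+E_2$ with $E_1=P_1P_1^\top E$ and $E_2=E_2P_2P_2^\top$.

Apply $\|Y\|_*\le\frac12\operatorname{tr}\Sigma+\frac12\|\Sigma^{-1/2}Y\|_F^2$ to $Y=P_1^\top(\bar X+2E_1)$ and to $Y=P_2^\top(\bar X+2E_2)^\top$. This gives
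$$\|\bar X+2E_i\|_*\le\|\bar X\|_*+2\langle P_1P_2^\top,E_i\rangle+\frac2\theta\|E_i\|_F^2,\qquad i=1,2.$$
Every subgradient of $\|\cdot\|_*$ at $\bar X$ has projection $P_1P_2^\top$ onto $T$. Averaging the two inequalities therefore proves (5.1) with $\beta=1+2\lambda/\theta$. So (5.2) holds whenever $\operatorname{rank}(AP_T)\ge m-d$.

## 6 Comparison with undeflated methods

In both examples below, $A=I$, $m\ge3$, $y^0=0$ and $d=1$. The first shows that no sampling rule can replace the stored columns.

**Proposition 6.1.** *Let $e=\mathbf 1/\sqrt m$, $f(x)=\frac12\|x\|^2+|\langle e,x\rangle|$ and $b=\varepsilon e$, with $0<\varepsilon\le1/2$. For every sequence of single-row sketches, the SBP method (1.1) has $D_k>\varepsilon/2$ for all $k\le(m-1)/(4\varepsilon)$. Algorithm 3 with uniform sampling reaches $\mathbb E[D_k]\le\varepsilon/2$ in $O(m\log m\log\frac1\varepsilon)$ iterations.*

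*Proof.* Write $y=ue+v$ with $v\perp e$. Then $D_0=\varepsilon+\varepsilon^2/2$ and
$$\Psi(y)=\tfrac12\|v\|^2+\tfrac12(|u|-1)_+^2-\varepsilon u+D_0.$$
An exact coordinate step with increments $(\Delta u,\Delta v)$ lowers $\Psi$ by at least $\frac12\|\Delta v\|^2=\frac{m-1}2(\Delta u)^2$. By the Cauchy–Schwarz inequality,
$$\frac{m-1}{2k}u_k^2\le D_0-D_k\le\varepsilon u_k.$$
Hence $D_0-D_k\le2k\varepsilon^2/(m-1)$, which proves the first claim.

For the second, take $\bar D=1$ and $U=\mathbb Re$. Then $\gamma_1=1$ and $R=O(1)$. Apply Theorem 4.1(b) with $\kappa=1000$. ∎

The second example shows that the probes cannot be replaced by recycling, even with unlimited memory. It modifies Nesterov's chain function [23].

**Proposition 6.2.** *There is a $\frac16$-strongly convex $f$ such that the following holds for $b=0$. Every sequence with*
$$y^{k+1}\in\operatorname{span}\{r(y^0),\dots,r(y^k)\}\quad\text{and}\quad D_{k+1}\le D_0$$
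*has $D_k>D_0/2$ for all $k<m$. Algorithm 3 with residual sketches reaches $\mathbb E[D_k]\le D_0/2$ in $O(\log^2m)$ iterations.*

*Proof.* Let $\rho=m^{-3/2}/2$, and let $C$ be the convex hull of $\mathbf 1$ and the ball $\{\|v\|\le\rho\}$. Define
$$\Psi(y)=\frac12\sum_{i<m}(y_i-y_{i+1})^2+\frac{\rho^2}2(y_1-1)^2+\frac12\operatorname{dist}^2(y,C).$$
This function is strongly convex, has a $6$-Lipschitz gradient, and vanishes at $\bar y=\mathbf 1$. It is therefore the dual function for $f=\Psi^*$, and $D_0=\rho^2/2$.

Suppose $y$ is supported on the first $k<m$ coordinates and $\Psi(y)\le D_0$. Then
$$\|y\|_\infty^2\le k\sum_{i<m}(y_i-y_{i+1})^2\le2k\rho^2\|y\|_\infty.$$
So $\|y\|_\infty\le2k\rho^2$ and $\|y\|<\rho$. The last term of $\Psi$ vanishes near $y$, and $r(y)$ is supported on the first $k+1$ coordinates. Moreover $\Psi(y)\ge(1-2m\rho^2)^2D_0>D_0/2$. The first claim follows by induction.

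For the second, let $c=(1-t)\mathbf 1+tv$ be the point of $C$ nearest to an arbitrary $y$, where $t\in[0,1]$ and $\|v\|\le\rho$. Then $t/2\le1-c_1\le|y_1-1|+\|y-c\|$. Consequently
$$\operatorname{dist}(y,\mathbb R\mathbf 1)\le\|y-c\|+t\rho\le2\|y-c\|+2\rho|y_1-1|\le4\sqrt{\Psi(y)}.$$
Thus $\gamma_1\ge1/8$. With $\bar D=D_0$ we have $R=O(\sqrt m)$. Apply Theorem 4.1(b) with $\omega=\Lambda=1$ and $\kappa=8000$. ∎

## 7 Conclusion

With $2d$ learned sketch columns, the SBP method converges linearly at a rate that ignores the $d$ worst directions of the dual problem. It also retains the rate of [1].

The result has two limitations. First, $\gamma_d>0$ forces the set of optimal multipliers to have dimension at most $d$. When that set is large, as for a very sparse signal recovered from many equations, only part (a) of Theorem 4.1 applies for small $d$. Second, our bounds count exact projections. An iteration uses a larger sketch than in [1] and evaluates the full residual, and we have not tested the method numerically.

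We do not know whether the factor $d\log m$ in part (b) can be reduced.
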